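# Exact Recovery of the Minimal Architecture of Shallow ReLU Networks via Group Lasso Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, gradient training with a Group Lasso penalty is shown to find the exact number of hidden neurons of a target network. We consider one-hidden-layer ReLU networks with one output, no biases and an unpenalized linear shortcut. The inputs are standard Gaussian, and the labels come from an arbitrary fixed network of this type with $k$ neurons, plus sub-Gaussian noise. For the expected error with a small penalty coefficient, every local minimizer below a positive threshold has exactly $k$ active neurons. The threshold depends on neither the width nor the input dimension. We then smooth the penalty and the activation and run batch gradient descent from Gaussian initial weights. If the width and sample size are large enough, and the penalty coefficient, smoothing parameter and constant learning rate are small enough, then with high probability the weights converge and exactly $k$ neurons survive, one near each target neuron. All these requirements are polynomial in the input dimension, with a non-explicit exponent that depends on the target and the noise. A variant with negative curvature steps stops after polynomially many iterations.

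*Keywords:* Architecture selection; Convergence; Feedforward neural networks; Group Lasso; Pruning.

## 1. Introduction

The number of hidden neurons of a feedforward network is seldom known in advance. Pruning methods train an oversized network and let a penalty term remove what is not needed. The Group Lasso [24] suits this purpose, because it sets all the weights entering a neuron to zero together [3, 19].

Wang, Cai, Chang and Zurada [22] studied backpropagation with a smoothed Group Lasso penalty. For one output neuron their penalty is

$$\lambda\Big(\|\mathbf u\|+\sum_{i=1}^n\|\mathbf v_i\|\Big),\tag{1}$$

where $\mathbf v_i$ enters the $i$-th hidden neuron and $\mathbf u$ enters the output neuron. Their theorems concern convergence to a stationary point, assuming bounded weights and isolated stationary points. The pruning effect is supported by simulations. Stationarity does not say how many neurons survive or whether they are the right ones. That is the question addressed here.

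Several results describe minimizers without following the training. Ho and Dinh [11] proved that the *adaptive* Group Lasso, minimized globally, selects the right width of a tanh network, and left the plain Group Lasso open. Pieper and Petrosyan [17] showed that local minimizers under certain concave penalties have finite width. Global minimizers of $\ell^p$ penalties with small $p$ give sparsest interpolants [16]. Exact support recovery for the convex infinite-width problem is known under non-degeneracy conditions [7].

Training is harder to analyze, since spurious local minima occur even for orthogonal targets [18]. Convergence is known for a single target neuron [23], and for modified gradient methods under non-degeneracy or orthogonality conditions [2, 6]. The closest works are [26], which gives a local theory for positive output weights, and [25]. The latter uses weight decay in a three-stage method containing a convex program, and assumes that the second-moment matrix of the target neurons is non-degenerate on their span. Its width is independent of the dimension, which is better than ours. Its neurons align with target neurons or vanish, but any number of duplicates may remain.

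The main contributions of this paper are as follows. All of them concern Gaussian inputs and bias-free ReLU networks with a linear shortcut.

1) *For small $\lambda$, every local minimizer of the penalized expected error below a fixed threshold has the minimal number of neurons.*

The target is arbitrary. Its output weights may have both signs, and its neurons may be linearly dependent. The threshold depends on the target, but not on the width or the input dimension.

2) *Gradient descent on the smoothed training error converges, with high probability, to a network of minimal size.*

Both layers are trained together on a finite noisy sample, with no merging, insertion or reweighting of neurons. For each fixed target, a width and a sample size polynomial in the input dimension suffice. Bounded weights and isolated stationary points are not assumed. To our knowledge, no earlier result obtains the exact number of neurons of a general target from gradient training.

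3) *Two variations of the weights explain the pruning.*

A shear of the input weights shows that the unsquared norms in (1) make every irrelevant input direction unstable. This is in the spirit of [15] and especially [21], where a similar conclusion is drawn from trainable biases. A contraction of the neurons toward the target neurons then excludes stationary clusters of any size and any signs. It adapts Derrick's scaling argument [8] and the positive commutator method [14].

The rest of this paper is organized as follows. Section 2 describes the algorithm. Section 3 states the main results, and Section 4 proves them. Section 5 concludes.

## 2. Algorithm Description

We consider a network with $p$ inputs, $n$ hidden neurons and output

$$f_{\mathbf w}(\mathbf x)=\sum_{i=1}^n u_i\,\sigma(\mathbf v_i\cdot\mathbf x)+\mathbf c\cdot\mathbf x,\qquad \sigma(t)=\max\{t,0\}.\tag{2}$$

Here $\mathbf w=(\mathbf u,\mathbf V,\mathbf c)$, and $\mathbf V$ has rows $\mathbf v_i$. A shortcut of this kind also appears in [25]. It makes the signs of the $\mathbf v_i$ immaterial, because $\sigma(t)-\sigma(-t)=t$.

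For $\alpha\ge0$ we smooth the norm and the activation by

$$N(\mathbf z)=\sqrt{\|\mathbf z\|^2+\alpha^2},\qquad h(\mathbf z)=N(\mathbf z)-\alpha,\qquad \sigma_\alpha(t)=\tfrac12\big(t+h(t)\big).\tag{3}$$

For $\alpha>0$ these functions are analytic, $\sigma_\alpha(0)=0$, $0<\sigma_\alpha'<1$, and

$$|\sigma_\alpha-\sigma|\le\alpha,\qquad |\sigma_\alpha'(t)-\mathbf 1_{t>0}|\le\min\{1,\alpha/|t|\},\qquad |t^2\sigma_\alpha''(t)|\le\alpha.\tag{4}$$

Let $f_{\mathbf w,\alpha}$ be (2) with $\sigma_\alpha$ in place of $\sigma$. Given samples $\{\mathbf x^j,y^j\}_{j=0}^{J-1}$, put $r^j=y^j-f_{\mathbf w,\alpha}(\mathbf x^j)$. The training error is

$$\widetilde E(\mathbf w)=\frac1{2J}\sum_{j}(r^j)^2+\lambda\Big(h(\mathbf u)+\sum_i h(\mathbf v_i)\Big).\tag{5}$$

Its gradients are

$$\begin{aligned}
\widetilde E_{u_i}&=-\frac1J\sum_j r^j\sigma_\alpha(\mathbf v_i\cdot\mathbf x^j)+\frac{\lambda u_i}{N(\mathbf u)},\\
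\widetilde E_{\mathbf v_i}&=-\frac{u_i}J\sum_j r^j\sigma_\alpha'(\mathbf v_i\cdot\mathbf x^j)\,\mathbf x^j+\frac{\lambda\mathbf v_i}{N(\mathbf v_i)},\qquad
\widetilde E_{\mathbf c}=-\frac1J\sum_j r^j\mathbf x^j.
\end{aligned}\tag{6}$$

The initial weights are independent centered Gaussians, independent of the samples. Their variance is $1/n$ in $\mathbf u$ and $1/p$ in $\mathbf V$ and $\mathbf c$. The weights are updated by

$$\mathbf w^{m+1}=\mathbf w^m-\eta\nabla\widetilde E(\mathbf w^m),\qquad m=0,1,\dots\tag{7}$$

We also consider a *terminating variant*. It performs $m_0=\lceil\sqrt n/\eta\rceil$ steps of (7) and then repeats the following rule.

- If $\|\nabla\widetilde E\|>\alpha/2$, perform (7).
- Otherwise, if $\nabla^2\widetilde E$ has an eigenvalue below $-\alpha/2$, move a distance $\eta$ along a corresponding eigenvector whose inner product with $\nabla\widetilde E$ is nonpositive.
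- Otherwise, set to zero all neurons with $\|\mathbf v_i\|\le\alpha$ and stop.

## 3. Main Results

We make the following assumptions.

(A1) The samples are independent, $\mathbf x^j\sim\mathcal N(0,I_p)$, and $y^j=f^*(\mathbf x^j)+\varepsilon^j$. The noise is independent of the input and has a fixed centered sub-Gaussian law.

(A2) The target is $f^*(\mathbf x)=\sum_{l=1}^k b_l\,\sigma(\zeta_l\cdot\mathbf x)+\mathbf c^*\cdot\mathbf x$, where $k\ge1$, $b_l\ne0$, and the $\zeta_l$ are pairwise non-parallel unit vectors.

(A3) For some $\delta\in(0,1/2)$ and an exponent $q\ge1$, the positive training parameters satisfy

$$n\ge(p/\delta)^q,\qquad\lambda\le n^{-2},\qquad\alpha\le\lambda^q,\qquad J\ge\alpha^{-q},\qquad\eta\le\alpha^q.$$

Every nonlinear function of the form (2) can be written as in (A2). Since $f^*$ has kinks along $k$ distinct hyperplanes, $k$ is its minimal number of hidden neurons.

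Fix a subspace $S\subset\mathbb R^p$ of dimension $d\ge2$ that contains $\mathbf c^*$ and all $\zeta_l$. A *constant* is a positive number that depends only on the restriction of $f^*$ to $S$, up to isometry, and on the noise law. In particular, constants do not depend on $p,n,\lambda,\alpha,J,\eta$ or $\delta$.

Let $\|\cdot\|_2$ be the $L^2$ norm under $\mathcal N(0,I_p)$. The expected error, with the noise variance removed, is

$$E_\alpha(\mathbf w)=\tfrac12\|f^*-f_{\mathbf w,\alpha}\|_2^2+\lambda\Big(h(\mathbf u)+\sum_ih(\mathbf v_i)\Big).\tag{8}$$

Thus $E_0$ has the exact ReLU activation and the exact penalty (1).

**Definition 3.1.** *Neuron $i$ is active if $(u_i,\mathbf v_i)\neq0$. The weights $\mathbf w$ are $\epsilon$-minimal if $\|f_{\mathbf w}-f^*\|_2\le\epsilon$, exactly $k$ neurons are active, and these can be numbered so that*

$$\big|u_l\|\mathbf v_l\|-b_l\big|+\min_\pm\Big\|\frac{\mathbf v_l}{\|\mathbf v_l\|}\pm\zeta_l\Big\|\le\epsilon,\qquad l=1,\dots,k.$$

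Our main results are as follows.

**Theorem 3.1.** *(**Selection**) Suppose that (A2) holds. There are constants $\gamma$ and $C_0$ such that, for all $p\ge d$ and all $n$:*

*(i) for every $\lambda>0$, every local minimizer of $E_0$ has $\mathbf v_i\in S$ for all $i$;*

*(ii) if $0<\lambda\le\gamma$, every local minimizer of $E_0$ with $E_0(\mathbf w)\le\gamma$ is $C_0\lambda$-minimal.*

**Theorem 3.2.** *(**Convergence to the Minimal Network**) Suppose that (A1) and (A2) hold. There are constants $q$ and $C_0$ such that, under (A3), the following holds with probability at least $1-\delta$. The sequence (7) converges, and its limit is $C_0\lambda$-minimal. In particular, the weights of exactly $n-k$ neurons tend to zero.*

**Theorem 3.3.** *(**Finite Termination**) Under the assumptions of Theorem 3.2, with probability at least $1-\delta$, the terminating variant stops within $\eta^{-3}$ iterations and returns $C_0\lambda$-minimal weights.*

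**Remark:** The conditions in (A3) are one-sided, and the algorithm is given neither $k$ nor $S$. Taking them near equality makes $n$, $J$ and $\eta^{-3}$ polynomial in $p/\delta$. The exponent is not explicit, because Lemma 4.2 uses compactness. Its dependence on the target is consistent with the $p^{\Omega(k)}$ lower bound for correlational queries [9], although specially designed non-gradient learners avoid that bound [5].

The threshold in Theorem 3.1(ii) cannot be dropped, since the best linear model with $\mathbf u=0$, $\mathbf V=0$ is always a local minimizer. Statement (ii) also fails for weight decay when $n>k$: replacing a neuron by two copies scaled by $1/\sqrt2$ changes neither the output nor that penalty.

## 4. Proofs

Below, $c$ and $C$ denote constants that may change from line to line. They never depend on $q$, which is chosen last.

Let $\mathbb P$ be the projective space of $S$ with the angular distance. Regard $Z=\{\zeta_1,\dots,\zeta_k\}$ as a subset of $\mathbb P$, and fix local coordinates $z$ centered at each of its points. For a finite signed measure $\nu$ on $\mathbb P$ put

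$$\phi_\theta(\mathbf x)=\tfrac12|\theta\cdot\mathbf x|,\qquad\Phi\nu=\int\phi_\theta\,d\nu(\theta),\qquad K\nu(\theta)=\mathbb E[\phi_\theta\,\Phi\nu].$$

Then $\langle\nu,K\nu\rangle=\|\Phi\nu\|_2^2$, and $K$ does not depend on $p$. Let $\mu^*=\sum_lb_l\delta_{\zeta_l}$ and $s=(d+2)/2$, so that $s-\frac12\dim\mathbb P=\frac32$.

We use three standard facts on classical pseudodifferential operators and the Sobolev spaces $H^t$ of a compact manifold [20, Ch. 7].

- An operator of order $m$ maps $H^t$ boundedly to $H^{t-m}$.
- The commutator of operators of orders $m$ and $m'$ has order $m+m'-1$. Its principal symbol is $-\mathrm i$ times the Poisson bracket of their symbols.
- A symmetric operator $A$ of order $2m$ with positive principal symbol satisfies Gårding's inequality $\langle\nu,A\nu\rangle\ge c\|\nu\|_{H^m}^2-C\|\nu\|_{H^{m-1/2}}^2$.

**Lemma 4.1.** *The operator $K$ is a classical pseudodifferential operator of order $-2s$ with positive principal symbol $\kappa$, and $\langle\nu,K\nu\rangle^{1/2}$ is an equivalent norm on $H^{-s}$. Moreover, with $R=\|\Phi\nu\|_2$:*

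*(a) $\|K\nu\|_{C^{1,1/2}}\le CR$.*

*(b) For smooth $\psi$, $\|\Phi(\psi\nu)\|_2+|\int\psi\,d\nu|\le C_\psi R$.*

*(c) For $\theta\in\mathbb P$ and $0<\rho\le\pi/2$ there is a smooth $\psi:\mathbb P\to[0,1]$, supported in the open ball of radius $\rho$ about $\theta$, with $\psi(\theta)=1$ and $|\int\psi\,d\nu|\le C\rho^{-3/2}R$.*

*(d) Let $g\in H^s$ vanish at $\zeta_l$ together with its gradient, and let $\psi\in C_c^\infty(\mathbb R^{d-1})$. Then $\psi(z/t)\,g\to0$ weakly in $H^s$ as $t\downarrow0$.*

*Proof.* At angle $\varrho$ the kernel of $K$ is $\frac1{2\pi}\big(\sin\varrho+(\frac\pi2-\varrho)\cos\varrho\big)$. It is smooth off the diagonal of $\mathbb P\times\mathbb P$. Near the diagonal it is a smooth function plus $\varrho^3m(\varrho^2)$, with $m$ analytic and $m(0)>0$. Such a kernel defines a classical operator whose principal symbol is the Fourier transform of $m(0)|z|^3$ on $\mathbb R^{d-1}$ [20, Ch. 7]. This is a positive multiple of $|\xi|^{-d-2}$.

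By the Funk–Hecke formula for the cosine transform [10, Sec. 3.4], the eigenvalue of $K$ on harmonics of even degree $j$ is a fixed positive multiple of $\Gamma(\frac{j-1}2)^2/\Gamma(\frac{j+d+1}2)^2$. This is comparable to $(1+j)^{-2s}$, which gives the equivalence of norms.

Now (a) follows from the embedding $H^s\subset C^{1,1/2}$. Part (b) follows from duality and the boundedness of smooth multipliers. Part (c) holds because a bump of radius $\rho$ has $H^s$ norm $O(\rho^{-3/2})$.

For (d), we may localize $g$ to $\mathbb R^{d-1}$. Write $[G]^2=\int|\xi|^{2s}|\widehat G|^2d\xi$. We claim that

$$\|\psi G\|_{H^s}\le C_\psi[G]\qquad\text{whenever }G\in H^s,\ G(0)=0,\ \nabla G(0)=0.$$

Split $G=G_0+G_1$ at the frequency $|\xi|=1$. Then $\|G_1\|_{H^s}\le C[G]$. Since $\int_{|\xi|\le1}|\xi|^{4-2s}d\xi<\infty$, all derivatives of $G_0$ of order at least two are bounded by $C[G]$. The value and gradient of $G_0$ at $0$ are those of $-G_1$, so they are bounded by $C[G]$ too. This proves the claim.

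Apply it to $G=g(t\,\cdot)$, for which $[G]=t^{3/2}[g]$. Scaling back costs a factor at most $t^{-3/2}$. Hence $\psi(z/t)g$ is bounded in $H^s$. It tends to zero in $L^2$, and (d) follows. □

The next lemma plays an essential role. Its constant depends on neither the number of atoms nor the total variation of $\nu$.

**Lemma 4.2.** *Let $\nu$ be a finite signed measure and $g=K\nu$. If the measure $g\nu$ is nonpositive on $\mathbb P\setminus Z$, then*

$$\|\Phi\nu\|_2^2\le C\,D(\nu),\qquad D(\nu)=\int_{\mathbb P\setminus Z}|\nabla g|\,d|\nu|+\sum_l\big(g(\zeta_l)^2+|\nabla g(\zeta_l)|^2\big).\tag{9}$$

*Proof.* Both sides are homogeneous of degree two. If the lemma fails, there are measures $\nu_m$ satisfying the sign condition with $\|\Phi\nu_m\|_2=1$ and $D(\nu_m)\to0$. Along a subsequence, $\nu_m\to\nu_\infty$ weakly in $H^{-s}$ and strongly in $H^{-s-1/2}$. Also $K\nu_m\to g_\infty=K\nu_\infty$ in $C^1$. Hence $g_\infty$ and $\nabla g_\infty$ vanish on $Z$.

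*Step 1: $\nu_\infty=0$.* For smooth real $\psi$ vanishing on $Z$, the sign condition gives

$$0\ge\langle\nu_m,\psi^2K\nu_m\rangle=\langle\psi\nu_m,K(\psi\nu_m)\rangle+\langle\psi\nu_m,[\psi,K]\nu_m\rangle.$$

The first term on the right is weakly lower semicontinuous. The second converges, because $[\psi,K]$ has order $-2s-1$ and is therefore compact from $H^{-s}$ to $H^s$. Thus $\langle\nu_\infty,\psi^2g_\infty\rangle\le0$.

Let $\psi$ be one minus a sum of bumps of radius $t$ at the points of $Z$, and let $t\downarrow0$. By Lemma 4.1(d), $\psi^2g_\infty\to g_\infty$ weakly in $H^s$. So $\langle\nu_\infty,K\nu_\infty\rangle\le0$, and $\nu_\infty=0$.

*Step 2: a positive commutator.* Choose a smooth vector field $X$ equal to $z\cdot\nabla_z$ near each $\zeta_l$. Let $\chi\ge0$ be smooth and vanish on $Z$. Since $X^*=-X-\operatorname{div}X$,

$$A:=(X+\chi)K+K(X+\chi)^*=[X,K]-K\operatorname{div}X+\chi K+K\chi.$$

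This symmetric operator has order $-2s$ and principal symbol

$$\sum_jX_j\,\partial_{z_j}\kappa-\sum_{i,j}\xi_i\,(\partial_{z_j}X_i)\,\partial_{\xi_j}\kappa-\kappa\operatorname{div}X+2\chi\kappa.\tag{10}$$

At a point of $Z$ we have $X=0$, $\partial_{z_j}X_i=\delta_{ij}$ and $\operatorname{div}X=d-1$. By Euler's identity, the first three terms of (10) add up there to $(2s-d+1)\kappa=3\kappa$. By homogeneity and compactness, their sum is at least $2\kappa$ over a neighborhood of $Z$ and at least $-C\kappa$ everywhere. Taking $\chi$ large outside that neighborhood makes (10) positive.

Gårding's inequality now gives

$$c\|\nu\|_{H^{-s}}^2\le2\int(X+\chi)K\nu\,d\nu+C\|\nu\|_{H^{-s-1/2}}^2\tag{11}$$

for smooth $\nu$. It extends to measures by density, because they belong to $H^{1-s}$, where all three terms are continuous.

Since $X$ and $\chi$ vanish on $Z$, the sign condition bounds the integral in (11) for $\nu=\nu_m$ above by $C\,D(\nu_m)$. The last term tends to zero by Step 1. This contradicts $\|\Phi\nu_m\|_2=1$. □

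**Lemma 4.3.** *There is a constant $c_1$ with the following property. Let $\mu=\sum_{i\in I}a_i\delta_{\theta_i}$, with $I$ finite and all $a_i\ne0$. Put $\nu=\mu^*-\mu$, $g=K\nu$ and $R=\|\Phi\nu\|_2$. Suppose that $R\le c_1$, $0<\tau\le c_1$, and*

$$\big|g(\theta_i)-\tau\operatorname{sgn}(a_i)|a_i|^{-1/3}\big|+|\nabla g(\theta_i)|\le\tau|a_i|^{-1/3}\quad(i\in I),\tag{12}$$

$$\sum_i|a_i|\,|\nabla g(\theta_i)|\le\tau^2,\tag{13}$$

$$\Big\|\sum_it_ia_i\phi_{\theta_i}\Big\|_2^2\ge\frac\tau8\sum_it_i^2|a_i|^{2/3}\quad(\mathbf t\in\mathbb R^I).\tag{14}$$

*Then $|I|=k$ and $R\le C\tau$. After renumbering, $|a_l-b_l|+\operatorname{dist}(\theta_l,\zeta_l)\le C\tau$ for all $l$.*

*Proof.* Let $B_l$ be the ball of radius $\rho_0$ about $\zeta_l$. The constant $\rho_0$, fixed below, is so small that the doubled balls are disjoint coordinate patches. By Lemma 4.1(c), if $c_1$ is small in terms of $\rho_0$, then

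$$\sum_{\theta_i\in B_l}|a_i|\ge|b_l|-C\rho_0^{-3/2}R\ge|b_l|/2.\tag{15}$$

Put $a_*=\min\{1,\ \min_l\max_{\theta_i\in B_l}|a_i|\}$. Apply (12) to the largest atom in $B_l$ and use Lemma 4.1(a). This gives

$$|g(\zeta_l)|+|\nabla g(\zeta_l)|\le2\tau a_*^{-1/3}+C\rho_0^{1/2}R.$$

By (12), $a_ig(\theta_i)\ge0$, so Lemma 4.2 applies. With (13) it yields $R^2\le C(\tau^2a_*^{-2/3}+\rho_0R^2)$, where $C$ does not depend on $\rho_0$. Fix $\rho_0$ so that the last term is absorbed. Then

$$R^2\le C\tau^2a_*^{-2/3}.\tag{16}$$

For each $l$ select an index $i(l)$ whose point is nearest to $\zeta_l$. By (15) it lies in $B_l$. Call the remaining indices *redundant*.

For $i\neq j$, take $t_i=1/a_i$, $t_j=-1/a_j$ and all other entries zero in (14). Since $\|\phi_\theta-\phi_{\theta'}\|_2\le\frac12\operatorname{dist}(\theta,\theta')$, we obtain $\operatorname{dist}(\theta_i,\theta_j)\ge(\tau/2)^{1/2}|a_i|^{-2/3}$. Also $\operatorname{dist}(\theta_i,\theta_{i(l)})\le2\operatorname{dist}(\theta_i,\zeta_l)$ for every $l$. Hence a redundant $\theta_i$ is at distance at least

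$$\rho_i=\tfrac13\tau^{1/2}|a_i|^{-2/3}\tag{17}$$

from $Z$ and from every other $\theta_j$.

Fix finitely many smooth functions $\psi_m$ that vanish on $Z$ and satisfy $\sum_m\psi_m^2\ge\operatorname{dist}(\cdot,Z)^2$. Then $\psi_m\mu=-\psi_m\nu$. Use (14) with $t_i=\psi_m(\theta_i)$ and sum over $m$. Lemma 4.1(b), (17) and (16) give

$$\tau^2\sum_{i\text{ redundant}}|a_i|^{-2/3}\le CR^2\le C\tau^2a_*^{-2/3}.\tag{18}$$

If $a_*<1$, some $B_l$ contains only atoms with $|a_i|\le a_*$. By (18) it contains at most $C$ of them, and then (15) gives $a_*\ge c$. In either case (16) becomes $R\le C\tau$.

Suppose that a redundant index $i$ exists. Lemma 4.1(c) and (17) give

$$R\ge c|a_i|\rho_i^{3/2}\ge c\,\tau^{3/4}.$$

This contradicts $R\le C\tau$ when $c_1$ is small. Thus $|I|=k$.

Finally, test $\nu$ against a cutoff equal to one on $B_l$ and supported in the doubled ball, and against its products with the coordinates $z$. This gives $|a_{i(l)}-b_l|\le CR$ and $|a_{i(l)}|\operatorname{dist}(\theta_{i(l)},\zeta_l)\le CR$. Together with (15), these bounds complete the proof. □

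The following identity removes the dependence on the input dimension. Write $r_\alpha=f^*-f_{\mathbf w,\alpha}$.

**Lemma 4.4.** *Let $\alpha\ge0$, and let $\mathbf e\perp S$ be a unit vector. For $\omega\in\mathbb R^p$, let $\mathcal E(\omega)$ be the value of $E_\alpha$ after replacing each $\mathbf v_i$ by $\mathbf v_i+(\mathbf v_i\cdot\mathbf e)\omega$ and $\mathbf c$ by $\mathbf c+(\mathbf c\cdot\mathbf e)\omega$. Then $\mathcal E$ is smooth near $0$, and*

$$(\Delta-p\,\partial_{\mathbf e})\mathcal E(0)=\tfrac12\mathbb E\big[Q\,(r_\alpha^2-r_0^2)\big]-\lambda\sum_{\mathbf v_i\ne0}\frac{(\mathbf v_i\cdot\mathbf e)^2\|\mathbf v_i\|^2}{N(\mathbf v_i)^3},\tag{19}$$

*where $Q(\mathbf x)=2-4(\mathbf e\cdot\mathbf x)^2+(\|\mathbf x\|^2-p)\big((\mathbf e\cdot\mathbf x)^2-1\big)$.*

*Proof.* The target is invariant under translations along $\mathbf e$. So the first term of (8) becomes

$$\mathcal L(\omega)=\mathbb E\,F\big(\mathbf x+(\omega\cdot\mathbf x)\mathbf e\big),\qquad F=\tfrac12r_\alpha^2.$$

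This is the integral of $F$ against a Gaussian density that depends smoothly on small $\omega$. For smooth compactly supported $F$, Gaussian integration by parts gives

$$\Delta\mathcal L(0)=\mathbb E[\|\mathbf x\|^2\partial_{\mathbf e}^2F],\qquad\partial_{\mathbf e}\mathcal L(0)=\mathbb E[(\mathbf e\cdot\mathbf x)\partial_{\mathbf e}F]=\mathbb E[\partial_{\mathbf e}^2F].$$

Two more integrations by parts give $(\Delta-p\,\partial_{\mathbf e})\mathcal L(0)=\mathbb E[QF]$. This is an identity for the density, so it holds for every continuous $F$ of polynomial growth.

Put $T=\|\mathbf x\|^2$ and $(\mathbf e\cdot\mathbf x)^2=tT$. The variable $T$ is independent of the direction of $\mathbf x$. Its first three moments are $p$, $p(p+2)$ and $p(p+2)(p+4)$. Given the direction, the mean of $TQ$ is therefore

$$2p-4tp(p+2)+4tp(p+2)-2p=0.$$

Since $r_0^2$ is homogeneous of degree two, $\mathbb E[Qr_0^2]=0$.

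For the penalty, $\nabla h(\mathbf v)=\mathbf v/N$ and $\Delta h(\mathbf v)=p/N-\|\mathbf v\|^2/N^3$. The terms containing $p$ cancel, and what remains is the sum in (19). □

We call $\mathbf w$ *stable* in either of two cases:

- $\alpha=0$ and $\mathbf w$ is a local minimizer of $E_0$;
- $\alpha>0$, $\|\nabla E_\alpha(\mathbf w)\|\le\alpha$ and $\nabla^2E_\alpha(\mathbf w)\succeq-\alpha I$.

**Lemma 4.5.** *There are constants $\gamma\le1/2$, $C_0$ and $q_0$ with the following property. Let $0<\lambda\le\gamma$, $M=\max\{p,n,1/\lambda\}$ and $0\le\alpha\le M^{-q_0}$. If $\mathbf w$ is stable and $E_\alpha(\mathbf w)\le\gamma$, then setting to zero all neurons with $\|\mathbf v_i\|\le\alpha$ gives $C_0\lambda$-minimal weights. When $\alpha=0$, those neurons are already zero.*

*Proof.* Write $A\approx B$ if the difference is at most $M^C\alpha^{1/4}$, in the Euclidean norm for vectors and in $\|\cdot\|_2$ for functions. For $\alpha=0$ this means equality. By taking $q_0$ large, these differences become smaller than any prescribed constant power of $1/M$.

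From $E_\alpha(\mathbf w)\le1/2$ we get $\|r_\alpha\|_2\le1$ and $\|\mathbf u\|+\sum_i\|\mathbf v_i\|\le M^C$. Hence also $\|\mathbf c\|\le M^C$. The gradients of $E_\alpha$ are given by (6), with expectations in place of averages.

*Step 1: each neuron is negligible or of size at least $M^{-C}$.* Put $I=\{i:\|\mathbf v_i\|>\alpha\}$. For $\alpha>0$, stability and the Cauchy–Schwarz inequality give

$$\frac{\lambda|u_i|}{N(\mathbf u)}\le\|\mathbf v_i\|+\alpha,\qquad\frac{\lambda\|\mathbf v_i\|}{N(\mathbf v_i)}\le|u_i|+\alpha.\tag{20}$$

For $i\notin I$, the first inequality gives $u_i\approx0$. For $i\in I$, the second gives $|u_i|\ge\lambda/2$, and then the first gives $\|\mathbf v_i\|\ge M^{-C}$.

For $\alpha=0$, if just one of $u_i,\mathbf v_i$ vanished, shrinking the other would decrease $E_0$. So the neurons outside $I$ are zero. The function $E_0$ is differentiable in the remaining weights, and (20) holds for $i\in I$.

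*Step 2: reduction to $S$.* By stability, the left side of (19) is at least $-M^C\alpha$. By (4), the expectation in (19) is at most $M^C\alpha$ in absolute value. Hence $\operatorname{dist}(\mathbf v_i,S)\le M^C\alpha^{1/2}$ for $i\in I$.

Let $\theta_i$ be the normalized projection of $\mathbf v_i$ onto $S$, and let $a_i=u_i\|\mathbf v_i\|$. Define $\mu,\nu,g,R$ as in Lemma 4.3. Then $r_\alpha\approx\Phi\nu+\ell\cdot\mathbf x$ for some vector $\ell$. Since $\Phi\nu$ is even, the gradient with respect to $\mathbf c$ gives $\ell\approx0$. Therefore

$$r_\alpha\approx\Phi\nu,\qquad R\le2\sqrt\gamma.\tag{21}$$

For small $\gamma$ it follows that $\sum_{i\in I}|a_i|\ge2(\|\Phi\mu^*\|_2-R)\ge c$.

*Step 3: first-order conditions.* For $i\in I$ and every unit vector $\mathbf e\in\mathbb R^p$,

$$\big\|\big(\sigma_\alpha'(\mathbf v_i\cdot\mathbf x)-\mathbf 1_{\theta_i\cdot\mathbf x>0}\big)(\mathbf e\cdot\mathbf x)\big\|_2^2\le C\Big(\frac\alpha{\|\mathbf v_i\|}+\angle(\mathbf v_i,\theta_i)\Big)\le M^C\alpha^{1/2}.$$

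The first term comes from (4), and the second from the wedge between the two half-spaces. Consequently

$$\mathbb E[r_\alpha\sigma_\alpha'(\mathbf v_i\cdot\mathbf x)\mathbf x]\approx\mathbb E[\Phi\nu\,\mathbf 1_{\theta_i\cdot\mathbf x>0}\,\mathbf x]=g(\theta_i)\theta_i+\nabla g(\theta_i).$$

The last expression is the gradient of the degree-one homogeneous extension of $g$. With $U=\|\mathbf u\|$, stability now gives

$$u_ig(\theta_i)\approx\lambda,\qquad\nabla g(\theta_i)\approx0,\qquad\|\mathbf v_i\|g(\theta_i)\approx\lambda u_i/U.\tag{22}$$

The numbers $\lambda$, $U$, $|u_i|$ and $\|\mathbf v_i\|$ lie in $[M^{-C},M^C]$, so we may divide by them and take their powers. We find $\|\mathbf v_i\|\approx u_i^2/U$ and $|a_i|\approx|u_i|^3/U$. Set $\tau=\lambda U^{-1/3}$. Then

$$g(\theta_i)\approx\tau\operatorname{sgn}(a_i)|a_i|^{-1/3},\qquad a_ig(\theta_i)\approx\tau|a_i|^{2/3}\approx\lambda u_i^2/U.\tag{23}$$

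The right sides of (12) and (13) are at least $M^{-C}$, so (22) and (23) imply both conditions. Moreover, $c\le\sum_I|a_i|\approx\sum_I|u_i|^3/U\le U^2$. Hence $\tau\le C\lambda$.

*Step 4: a second-order condition.* Take a unit vector $\mathbf t\in\mathbb R^I$ and put $T=\tau\sum t_i^2|a_i|^{2/3}$, so that $T\ge M^{-C}$. Move along the straight line with velocity

$$\dot u_i=t_iu_i,\qquad\dot{\mathbf v}_i=t_i\mathbf v_i\quad(i\in I),\qquad\dot{\mathbf c}=-\sum_{i\in I}t_iu_i\mathbf v_i.$$

The error is smooth along this line near $\mathbf w$, also when $\alpha=0$. By (4), the derivatives of the network output satisfy

$$\dot f\approx2\sum t_ia_i\phi_{\theta_i},\qquad\ddot f\approx2\sum t_i^2a_i\sigma(\theta_i\cdot\mathbf x).$$

By (21) and (23), $\mathbb E[r_\alpha\ddot f]\approx2T$. The second derivative of each $h(\mathbf v_i)$ is $\approx0$. That of $\lambda h(\mathbf u)$ is at most $\lambda\sum t_i^2u_i^2/U\approx T$. Stability therefore gives

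$$4\Big\|\sum t_ia_i\phi_{\theta_i}\Big\|_2^2-2T+T\ge-M^C\alpha^{1/4}\ge-T/2,$$

which is (14).

For small $\gamma$ we have $R,\tau\le c_1$, and Lemma 4.3 applies. Its conclusion, together with $\tau\le C\lambda$, Step 2 and (21), proves the lemma. □

From now on (A1)–(A3) hold with $q$ large. Then $M=1/\lambda$, $\lambda\le\gamma$ and $\alpha\le M^{-q_0}$. As at the start of the last proof, the set $\{E_\alpha\le n\}$ lies in a ball about the origin of radius $\rho=\lambda^{-C}$. Let $\mathcal B$ be the concentric ball of radius $\rho+2$. Put

$$\widehat E=\widetilde E-\frac1{2J}\sum_j(\varepsilon^j)^2,\qquad Y_j=1+\|\mathbf x^j\|+|\varepsilon^j|.$$

The function $\widehat E$ has the same derivatives as $\widetilde E$, and its expectation is $E_\alpha$.

**Lemma 4.6.** *With probability at least $1-\delta/2$ over the samples, $J^{-1}\sum_jY_j^4\le\lambda^{-C}$ and the following hold on $\mathcal B$. The derivatives of $\widehat E$ of orders $0$ to $3$ have norm at most $H=\alpha^{-C}$. The derivatives of $\widehat E-E_\alpha$ of orders $0$ to $2$ have norm at most $\alpha/2$.*

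*Proof.* The $j$-th sample contributes $\frac12r_\alpha(\mathbf x^j)^2+\varepsilon^jr_\alpha(\mathbf x^j)$ to the average in $\widehat E$. On $\mathcal B$, its partial derivatives in $\mathbf w$ of order at most three are bounded by $\alpha^{-C}Y_j^4$. Those of the penalty are bounded by $\alpha^{-C}$. Since $\mathbb EY_j^4\le Cp^2$, Markov's inequality gives the first two assertions with probability $1-\delta/4$. The same derivative bounds hold for $E_\alpha$.

For the last assertion it therefore suffices to obtain accuracy $\alpha^{C}$ for each partial derivative of order at most two, at each point of an $\alpha^{C}$-net of $\mathcal B$. There are at most $\exp(\alpha^{-C})$ such pairs.

Truncate each summand to the event $Y_j\le J^{1/16}$, whose complement has probability at most $\pi_J=C\exp(-cJ^{1/8}/p)$. Truncation changes some summand with probability at most $J\pi_J$. It changes each expectation by at most $\alpha^{-C}\pi_J^{1/2}$. For each truncated average, Hoeffding's inequality bounds the failure probability by $2\exp(-\alpha^{C}J^{1/2})$. A union bound completes the proof, since $J\ge\alpha^{-q}$ and $\delta\ge\alpha$. □

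The next lemma combines approximation by random features [4] with a comparison argument familiar from the analysis of wide networks [12].

**Lemma 4.7.** *Suppose that the samples satisfy Lemma 4.6. With probability at least $1-\delta/2$ over $\mathbf w^0$, the sequence (7) satisfies, for all $m$,*

$$\|\mathbf w^m\|\le\rho,\qquad\widehat E(\mathbf w^{m+1})\le\widehat E(\mathbf w^m)-\frac\eta2\|\nabla\widehat E(\mathbf w^m)\|^2,\tag{24}$$

*and $\widehat E(\mathbf w^{m_0})\le\gamma/2$.*

*Proof. Step 1: comparison weights.* Give the unit sphere of $\mathbb R^p$ its uniform probability measure. Let $P_L(\theta\cdot\zeta)$ be the reproducing kernel of the polynomials of degree at most $L\ge1$. Its mean square in $\theta$ is the dimension of that space, which is at most $(p+1)^L$.

For unit $\mathbf x$, the integral $\int P_L(\theta\cdot\zeta)|\theta\cdot\mathbf x|\,d\theta$ is symmetric in $\zeta$ and $\mathbf x$. It is therefore the projection of $|\zeta\cdot\mathbf x|$ onto those polynomials. The spherical gradient of $|\zeta\cdot\mathbf x|$ has norm at most one, and the omitted eigenvalues of the Laplacian are at least $Lp$. So the squared projection error is at most $1/(Lp)$. After homogeneous extension, the squared error in $\|\cdot\|_2$ is at most $1/L$.

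Let $\bar m=\mathbb E\|\mathbf v_1^0\|\ge1/2$, and define

$$\bar u_i=\frac1{n\bar m}\sum_lb_lP_L\Big(\frac{\mathbf v_i^0\cdot\zeta_l}{\|\mathbf v_i^0\|}\Big),\qquad\bar{\mathbf c}=\mathbf c^*+\frac12\sum_lb_l\zeta_l-\frac12\sum_i\bar u_i\mathbf v_i^0.$$

Write $\beta=(\mathbf u,\mathbf c)$ and $\bar\beta=(\bar{\mathbf u},\bar{\mathbf c})$. Put $F_n=\frac12\sum_i\bar u_i|\mathbf v_i^0\cdot\mathbf x|$, and let $\bar F$ be its mean over $\mathbf V^0$. Then

$$f_{(\bar\beta,\mathbf V^0)}-f^*=F_n-\Phi\mu^*,\qquad\|\bar F-\Phi\mu^*\|_2\le L^{-1/2}\sum_l|b_l|.$$

Fix a constant $L$ so that the last bound is at most $\sqrt\gamma/2$.

Each of the five quantities

$$E_\alpha(\mathbf w^0),\quad\|\beta^0-\bar\beta\|^2,\quad n\|\bar{\mathbf u}\|^2,\quad\|\mathbf V^0\|_F^2/n,\quad n\|F_n-\bar F\|_2^2$$

has expectation at most $C(p+1)^L$. For the first and the last, this uses the independence of the neurons. By Markov's inequality, with probability $1-\delta/2$ all five are at most $B=(p/\delta)^C$. For large $q$ we have $B\le n^{1/8}$.

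*Step 2: descent.* For large $q$, $\eta H\le1$. A step from a point with $\|\mathbf w^m\|\le\rho$ then stays in $\mathcal B$, and Taylor's formula gives the inequality in (24). By Lemma 4.6 and induction,

$$E_\alpha(\mathbf w^{m+1})\le E_\alpha(\mathbf w^0)+\alpha\le n,$$

so $\|\mathbf w^{m+1}\|\le\rho$. This proves (24).

Since $\widehat E\ge-\alpha/2$ on $\mathcal B$, we obtain $\eta\sum_m\|\nabla\widehat E(\mathbf w^m)\|^2\le CB$. By the Cauchy–Schwarz inequality, $\|\mathbf V^m-\mathbf V^0\|_F^2\le CB\sqrt n$ for $m\le m_0$.

*Step 3: the error becomes small.* For $m\le m_0$,

$$\|f_{(\bar\beta,\mathbf V^m),\alpha}-f^*\|_2\le\frac{\sqrt\gamma}2+\sqrt{\frac Bn}+\|\bar{\mathbf u}\|\big(\|\mathbf V^m-\mathbf V^0\|_F+\alpha\sqrt n\big)\le\frac{\sqrt\gamma}2+CBn^{-1/4}.$$

The penalty at $(\bar\beta,\mathbf V^m)$ is at most $\lambda(\|\bar{\mathbf u}\|+\sqrt n\|\mathbf V^m\|_F)\le C\sqrt B/n$. Hence $E_\alpha(\bar\beta,\mathbf V^m)\le\gamma/4$ for large $q$. In particular, this point lies in $\mathcal B$.

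The function $\widehat E$ is convex in $\beta$. Therefore

$$\|\beta^{m+1}-\bar\beta\|^2\le\|\beta^m-\bar\beta\|^2-2\eta\big(\widehat E(\mathbf w^m)-\widehat E(\bar\beta,\mathbf V^m)\big)+\eta^2\|\nabla\widehat E(\mathbf w^m)\|^2.$$

Summing over $m<m_0$ and using monotonicity gives $\widehat E(\mathbf w^{m_0})\le\gamma/4+\alpha/2+CB/\sqrt n\le\gamma/2$. □

**Proof of Theorem 3.1.** At a local minimizer of $E_0$, the left side of (19) is nonnegative, and the expectation on the right is zero. Hence $\mathbf v_i\cdot\mathbf e=0$ for all $i$ and all $\mathbf e\perp S$. This proves (i). Statement (ii) is Lemma 4.5 with $\alpha=0$. □

**Proof of Theorem 3.2.** We work on the event of Lemmas 4.6 and 4.7, which has probability at least $1-\delta$.

By [1, Theorem 3.2], a bounded sequence converges if each step decreases a real analytic function by at least a fixed multiple of the gradient norm times the step length, and the sequence does not move when the value does not change. By (24), this applies to (7). Thus $\mathbf w^m\to\mathbf w^*$, and (7) gives $\nabla\widehat E(\mathbf w^*)=0$.

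Next we use the following result of [13]. Suppose that the Hessian of a $C^2$ function is uniformly bounded in norm by a number less than $1/\eta$. Then gradient descent converges to a critical point with a negative Hessian eigenvalue only from a null set of initial points.

Apply it to $\widehat E$ times a smooth radial cutoff that is supported in $\mathcal B$ and equals one on the ball of radius $\rho+1$. The Hessian of this product is bounded by $CH<1/\eta$, and our trajectories are unchanged. Since $\mathbf w^0$ has a density and is independent of the samples, $\nabla^2\widehat E(\mathbf w^*)\succeq0$ almost surely.

By Lemmas 4.6 and 4.7, $\mathbf w^*$ is stable and $E_\alpha(\mathbf w^*)\le\gamma$. So Lemma 4.5 applies.

It remains to show that a neuron of $\mathbf w^*$ with $\|\mathbf v_i\|\le\alpha$ is exactly zero. By the moment bound in Lemma 4.6, $G=J^{-1}\sum_j|r^j|\,\|\mathbf x^j\|\le\lambda^{-C}$. Setting (6) to zero gives

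$$\lambda|u_i|\le G\,N(\mathbf u)\|\mathbf v_i\|,\qquad\lambda\|\mathbf v_i\|\le G\,N(\mathbf v_i)|u_i|\le\sqrt2\,\alpha G|u_i|.$$

Hence $\|\mathbf v_i\|\le\lambda^{-C}\alpha\|\mathbf v_i\|\le\frac12\|\mathbf v_i\|$. Thus $\mathbf v_i=0$, and then $u_i=0$. □

**Proof of Theorem 3.3.** We work on the same event. For large $q$, $\eta\le\alpha/(2H)$. After time $m_0$, a gradient step decreases $\widehat E$ by at least $\eta\alpha^2/8$. An eigenvector step decreases it by at least $\eta^2\alpha/4-H\eta^3/6$. Both amounts are at least $\eta^2\alpha/8$.

All steps have length at most one. As in Lemma 4.7, the iterates therefore remain in the ball of radius $\rho$, where $\widehat E\ge-\alpha/2$. The total number of steps is at most $m_0+8/(\eta^2\alpha)\le\eta^{-3}$.

At the last iterate, the stopping rule and Lemma 4.6 show that the weights are stable and that $E_\alpha\le\gamma$. Lemma 4.5 completes the proof. □

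## 5. Conclusions

For Gaussian inputs and bias-free one-hidden-layer ReLU networks with a linear shortcut, smoothing Group Lasso training recovers the minimal architecture of every fixed target with high probability under (A3). The large initial width brings the error below a fixed threshold. Below that threshold, the penalty leaves no stable configuration with a redundant neuron.

The setting differs from that of [22], which has bounded smooth activations, cyclic learning and a decreasing smoothing parameter. Our results do not cover that algorithm, nor the tanh networks of [11]. The polynomial bounds are not practical tuning rules, and no simulations are reported. An explicit exponent, and extensions to biases, other input distributions and several hidden layers, remain open.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531-547, 2005.

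[2] S. Akiyama, and T. Suzuki, "On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting," in *Proc. ICML*, 2021.

[3] J. M. Alvarez, and M. Salzmann, "Learning the number of neurons in deep networks," in *Advances in Neural Information Processing Systems*, 2016.

[4] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *Journal of Machine Learning Research*, vol. 18, no. 19, pp. 1-53, 2017.

[5] S. Chen, A. R. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," in *Proc. FOCS*, 2021.

[6] L. Chizat, "Sparse optimization on measures with over-parameterized gradient descent," *Mathematical Programming*, vol. 194, pp. 487-532, 2022.

[7] L. Del Grande, C. Brune, and M. Carioni, "A dual certificate approach to sparsity in infinite-width shallow neural networks," *Preprint arXiv:2603.17785*, 2026.

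[8] G. H. Derrick, "Comments on nonlinear wave equations as models for elementary particles," *Journal of Mathematical Physics*, vol. 5, pp. 1252-1254, 1964.

[9] I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," in *Proc. COLT*, 2020.

[10] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge Univ. Press, 1996.

[11] L. S. T. Ho, and V. Dinh, "Searching for minimal optimal neural networks," *Preprint arXiv:2109.13061*, 2021.

[12] Z. Ji, and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," in *Proc. ICLR*, 2020.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, pp. 311-337, 2019.

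[14] E. Mourre, "Absence of singular continuous spectrum for certain self-adjoint operators," *Communications in Mathematical Physics*, vol. 78, pp. 391-408, 1981.

[15] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu, "Neural networks efficiently learn low-dimensional representations with SGD," in *Proc. ICLR*, 2023.

[16] J. Nakhleh, and R. D. Nowak, "Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks," *Preprint*, 2025.

[17] K. Pieper, and A. Petrosyan, "Nonconvex penalization for sparse neural networks," *Preprint arXiv:2004.11515*, 2020.

[18] I. Safran, and O. Shamir, "Spurious local minima are common in two-layer ReLU neural networks," in *Proc. ICML*, 2018.

[19] S. Scardapane, D. Comminiello, A. Hussain, and A. Uncini, "Group sparse regularization for deep neural networks," *Neurocomputing*, vol. 241, pp. 81-89, 2017.

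[20] M. E. Taylor, *Partial Differential Equations II: Qualitative Studies of Linear Equations*, 2nd ed. Springer, 2011.

[21] N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos, "A derandomization framework for structure discovery: applications in neural networks and beyond," *Preprint*, 2025.

[22] J. Wang, Q. Cai, Q. Chang, and J. M. Zurada, "Convergence analyses on sparse feedforward neural networks via group lasso regularization," *Information Sciences*, vol. 381, pp. 250-269, 2017.

[23] W. Xu, and S. S. Du, "Over-parameterization exponentially slows down gradient descent for learning a single neuron," in *Proc. COLT*, 2023.

[24] M. Yuan, and Y. Lin, "Model selection and estimation in regression with grouped variables," *Journal of the Royal Statistical Society: Series B*, vol. 68, no. 1, pp. 49-67, 2006.

[25] M. Zhou, and R. Ge, "How does gradient descent learn features: a local analysis for regularized two-layer neural networks," *Preprint arXiv:2406.01766*, 2024.

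[26] M. Zhou, R. Ge, and C. Jin, "A local convergence theory for mildly over-parameterized two-layer neural network," in *Proc. COLT*, 2021.
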